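\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\E}{E}

\title{Wisdom and its failure under endogenous trust:\\
a short proof for the standard DeGroot model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Eger's (2013) model, DeGroot learners discuss one topic after another.
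They start out trusting only themselves and add trust to whoever proves close
to truth. His main result for the standard model is that an unbiased crowd
becomes wise, while a sufficiently large biased group that is sometimes
accurate leads everyone astray. We give a short proof, for independent initial
beliefs and positive trust increments. In the unbiased case we assume bounded
variances and an expected number of accurate agents that tends to infinity.
The proof rests on one observation: the consensus is a convex combination of
\emph{plain averages} over the groups rewarded on earlier topics. The strong
law of large numbers then gives both results almost surely, on every topic
after the first. They also hold in probability, uniformly over topics, if the
noise is uniformly integrable and, when initial beliefs are rewarded, the
increments are not exponentially small. An example shows that the last
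condition cannot simply be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A large group can know what none of its members knows. Condorcet (1785)
\cite{Condorcet} showed this for majority votes, and Galton (1907)
\cite{Galton} observed it in estimates of the weight of an ox. Golub and
Jackson (2010) \cite{GJ} showed that the effect survives na\"ive communication
in a network, provided that initial beliefs are independent and unbiased and
that no individual keeps a non-vanishing share of influence.

Eger (2013) \cite{Eger} asked what happens when some agents are biased but
society can learn whom to trust. After each discussion the truth is revealed,
and those who were close to it gain weight. One might hope that this removes
the bias. His central finding, Corollary~6.3 of \cite{Eger}, is that it need
not: if the biased agents are numerous enough and are sometimes accurate,
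society misses the truth by almost their entire bias. The companion results,
Propositions~6.3 and~6.4 there, say that a society of unbiased agents does
become wise.

The argument in \cite{Eger} first determines the weights that emerge after
infinitely many topics. Our point is that these weights are not needed. All
agents reward the same people by the same amount, so the consensus lies
between the smallest and the largest of the average opinions of the groups
rewarded so far. These groups were selected on \emph{earlier} topics, so each
is a sample chosen independently of today's beliefs. If every such sample has
nearly the same average, it does not matter how the samples are weighted.

Our findings are as follows. Throughout, initial beliefs are independent, the
initial network is the identity, and trust increments are positive.
\begin{itemize}
\item Wisdom and its failure follow from one induction (Lemma~\ref{lem:key})
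and the strong law of large numbers. They hold almost surely as the population
grows, on every topic after the first, whether initial or limiting beliefs are
rewarded (Theorem~\ref{thm:main}). The biased case needs only finite means.
The unbiased case uses bounded variances and an expected number of accurate
agents that tends to infinity.
\item The statements in \cite{Eger} let the population size $n$ and the topic
index $k$ tend to infinity without specifying how. Theorem~\ref{thm:main}
takes $n$ first. Theorem~\ref{thm:uniform} gives convergence in probability in
any order, or jointly. It assumes uniformly integrable noise and, if initial
beliefs are rewarded, increments that are not exponentially small.
\item With faster decaying increments, the failure of wisdom can be false when
$k$ is taken first (Example~\ref{ex:order}). Also, the formula for the
long-run weights in Proposition~6.7 of \cite{Eger} is not exact when weights
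are renormalized after each topic (Example~\ref{ex:weights}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model}
and~\ref{sec:notation} set out the model and the notation.
Section~\ref{sec:standard} contains the results and their proofs, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The averaging model is due to DeGroot (1974) \cite{DeGroot}, and its
interpretation in terms of persuasion bias to DeMarzo, Vayanos, and Zwiebel
(2003) \cite{DVZ}. More recently, Tian, Wang, and Bullo (2022) \cite{TWB} ask
which allocations of influence improve the accuracy of a finite unbiased
group, and Como, Fagnani, and Proskurnikov (2025) \cite{CFP} let unbiased
agents choose their self-confidence. Neither paper treats the present
adjustment rule.

The closest work is Eger (2013) \cite{Eger} itself, and we know of no other
proof of its results. It obtains consensus from DeGroot's positive-column
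theorem. For unbiased agents, it uses an eigenvalue computation and a
diagonalization when limiting beliefs are rewarded, and an informal reduction
to \cite{GJ} when initial beliefs are rewarded. For biased agents, it uses
two descriptions of the long-run weights (Propositions~6.7 and~6.8), the first
with an argument that is declared not to be rigorous. Our proof uses none of
these steps. It does build on three observations made there: all rows of the
network receive the same increment; the first adjustment yields the plain
average over the first rewarded group; and under consensus either all limiting
beliefs are accurate or none is. Lemma~\ref{lem:key} extends the second
observation to the whole history.

The remaining ingredients are classical. Recursion \eqref{eq:s} below is a
linear learning rule in the sense of Bush and Mosteller (1955) \cite{BM}. For
network formation by reinforcement with a discounted past, see Pemantle and
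Skyrms (2004) \cite{PS}. The last step of Theorem~\ref{thm:uniform} is the
usual truncation proof of the weak law for weighted sums; cf.\ Jamison, Orey,
and Pruitt (1965) \cite{JOP} and Lemma~1 of \cite{GJ}.

\section{Model}\label{sec:model}

We use the standard model of \cite{Eger}. The agents in $[n]=\{1,\dots,n\}$
discuss topics $X_1,X_2,\dots$ with true values
$\mu_1,\mu_2,\ldots\in\mathbb{R}$. Agent $j$ enters topic $X_k$ with the
initial belief $b_j^k(0)=Z_j^k$. The random variables $Z_j^k$, for $j,k\ge1$,
are integrable and independent, and they do not depend on $n$. Beliefs evolve
by
\begin{equation}\label{eq:degroot}
\bb^k(t+1)=\W^{(k)}\bb^k(t),\qquad t=0,1,2,\dots,
\end{equation}
where $\W^{(k)}$ is row-stochastic and $\W^{(1)}=\I$. We write $\bb^k(\infty)$
for the limit, which exists by the proof of Lemma~\ref{lem:key}.

Fix a tolerance $\eta>0$ and an adjustment time $\tau\in\{0,\infty\}$. The
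group \emph{rewarded} on topic $X_k$ is
\[
N_k=\{j\in[n]: |b_j^k(\tau)-\mu_k|<\eta\}.
\]
Every agent adds $d_k=\delta\,T(m_k)$ to her weight on each member of $N_k$
and then renormalizes. Here $\delta>0$, and $T$ is a positive non-increasing
function on $\{0,\dots,n\}$, which may depend on $n$. The count $m_k$ is
either $|N_k|$ or the number of limiting beliefs within $\eta$ of truth. Both
versions occur in \cite{Eger}, and we allow either. In each case
$d_k\ge d:=\delta\,T(n)>0$.

Let $\uv(N)$ be the uniform probability vector on a non-empty set
$N\subseteq[n]$, and let $\one$ be the vector of ones. The network is
unchanged if $N_k=\emptyset$. Otherwise the rule reads\footnote{An infinite
increment is read as $\theta_k=1$.}
\begin{equation}\label{eq:adjust}
\W^{(k+1)}=(1-\theta_k)\W^{(k)}+\theta_k\,\one\,\uv(N_k)^\intercal,
\qquad \theta_k=\frac{d_k|N_k|}{1+d_k|N_k|}.
\end{equation}

\section{Notation and definitions}\label{sec:notation}

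\begin{definition}
Agent $i$ is \emph{$\epsilon$-wise for $X_k$} if
$|b_i^k(\infty)-\mu_k|<\epsilon$. If all limiting beliefs on $X_k$ coincide,
their common value $c^k$ is the \emph{consensus}.
\end{definition}

Let $A_k=\{j\ge1:|Z_j^k-\mu_k|<\eta\}$ be the set of initially
\emph{accurate} agents in the infinite population, and put
$A_0=\{1,2,\dots\}$. As in \cite{Eger}, the probability $p_j=\Pr[j\in A_k]$ is
the same for all topics. We write $P_n=\sum_{j\le n}p_j$ for the expected
number of accurate agents and $\xi_j^k=Z_j^k-\E Z_j^k$ for the noise. We
consider two populations.
\begin{itemize}
\item[(U)] \emph{Unbiased agents.} We have $\E Z_j^k=\mu_k$ for all $j,k$, the
variances are bounded, and $P_n\to\infty$. Here we set $\nu_k=\mu_k$ and
$\beta_k=\rho=0$.
\item[(B)] \emph{Biased agents.} There are two groups $\NN_1$ and $\NN_2$,
with $n_1$ and $n_2$ members in $[n]$. On each topic, initial beliefs are
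identically distributed within each group. Their mean is $\mu_k$ in $\NN_1$
and $\nu_k$ in $\NN_2$, and the bias $\beta_k=|\nu_k-\mu_k|$ is positive.
Members of $\NN_2$ are accurate with probability $p>0$, and
\[
\rho:=\limsup_{n\to\infty}\frac{n_1}{p\,n_2}<\infty.
\]
In particular, $P_n\ge p\,n_2\to\infty$.
\end{itemize}
Thus $\rho$ is small when the biased group is large relative to the unbiased
one.

\begin{remark}
Independence across topics is used tacitly in the proofs of \cite{Eger}, and
the last two conditions in (U) are not stated there. Conditions of this kind
are needed. Without control of the variances, even the plain mean need not
converge. If $P_n$ stays bounded and $\tau=0$, then almost surely only
finitely many agents are rewarded before a given topic, however large $n$ is,
and their noise does not average out.
\end{remark}

Theorem~\ref{thm:main} uses two textbook facts \cite{Durrett}. The first is
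the Borel--Cantelli lemma: of a sequence of independent events whose
probabilities have infinite sum, infinitely many occur almost surely. The
second is Kolmogorov's strong law: the averages of independent centered
variables tend to zero almost surely if the variances are bounded, or if the
variables are identically distributed. Applied to each group separately, it
also covers sequences with two distributions. Theorem~\ref{thm:uniform} uses,
in addition, Chernoff's bound \cite{MU}: a sum $Y$ of independent indicators
satisfies $\Pr[Y<\gamma\E Y]\le\exp(-(1-\gamma)^2\E Y/2)$ for $0<\gamma<1$.

\section{The standard DeGroot model}\label{sec:standard}

We begin by solving the dynamics. No probability is involved in this step.

\begin{lemma}\label{lem:key}
There are probability vectors $\sv^k$, determined by the topics before $X_k$,
such that $\sv^1=\uv([n])$, $\sv^{k+1}=\sv^k$ if $N_k=\emptyset$, and
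otherwise
\begin{equation}\label{eq:s}
\sv^{k+1}=(1-\omega_k)\sv^k+\omega_k\uv(N_k)
\quad\text{for some }\omega_k\in[\theta_k,1].
\end{equation}
If anyone has been rewarded before $X_k$, then the agents reach the consensus
$c^k=\sum_j s_j^kZ_j^k$, and $\sv^k$ is a convex combination of the vectors
$\uv(N_h)$ with $h<k$ and $N_h\ne\emptyset$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:form}
\W^{(k)}=a_k\I+(1-a_k)\,\one\,(\sv^k)^\intercal
\quad\text{with }a_k\in[0,1].
\end{equation}
This holds for $k=1$ with $a_1=1$. An adjustment \eqref{eq:adjust} preserves
it, with $a_{k+1}=(1-\theta_k)a_k$ and with \eqref{eq:s} for
$\omega_k=\theta_k/(1-a_{k+1})$. Until the first reward $a_k=1$, so beliefs do
not move. At that reward $\omega_k=1$, which erases $\sv^1$ and gives the
convex combination. From then on $a_k<1$.

Put $c=\sum_j s_j^kZ_j^k$. By \eqref{eq:form}, $\W^{(k)}$ fixes $c\one$ and
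multiplies the vector $\bb^k(0)-c\one$, which is orthogonal to $\sv^k$, by
$a_k$. Hence $\bb^k(t)-c\one=a_k^t(\bb^k(0)-c\one)$, and this tends to zero
when $a_k<1$.
\end{proof}

Since $\W^{(1)}=\I$, we have $N_1=A_1\cap[n]$ for both values of $\tau$. If
this set is non-empty, every later topic ends in consensus. So, for $h\ge2$,
\begin{equation}\label{eq:groups}
N_h=A_h\cap[n]\ \text{ if }\tau=0,\qquad
N_h\in\{\emptyset,[n]\}\ \text{ if }\tau=\infty.
\end{equation}

\subsection{Unbiased and biased agents}\label{sec:main}

The following theorem treats both populations and both adjustment times at
once. Part (a) corresponds to Propositions~6.3 and~6.4 of \cite{Eger}, and
part (b) to Corollary~6.3.

\begin{theorem}\label{thm:main}
Let $\tau\in\{0,\infty\}$, and assume (U) or (B). Almost surely, for every
$k\ge2$, the agents reach a consensus on $X_k$ for all large $n$, and
\begin{equation}\label{eq:main}
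\limsup_{n\to\infty}|c^k-\nu_k|\le\rho\,\beta_k .
\end{equation}
In particular, the following hold almost surely for every $k\ge2$.
\begin{itemize}
\item[(a)] Under (U), for every $\epsilon>0$, all agents are $\epsilon$-wise
for $X_k$ once $n$ is large.
\item[(b)] Under (B), if $0<\epsilon<\beta_k$ and $\rho<1-\epsilon/\beta_k$,
then no agent is $\epsilon$-wise for $X_k$ once $n$ is large. If
$n_1/n_2\to0$, this applies to every $\epsilon\in(0,\beta_k)$, and
$c^k\to\nu_k$.
\end{itemize}
\end{theorem}

\begin{proof}
There are countably many topics, so we may fix $k$. Since $P_n\to\infty$,
each $A_h$ is almost surely infinite. For large $n$, let $M_h$ be the plain
average of the current beliefs $Z_j^k$ over $j\in A_h\cap[n]$. By
Lemma~\ref{lem:key} and \eqref{eq:groups}, there is a consensus, and
\[
\min_{0\le h<k}M_h\ \le\ c^k\ \le\ \max_{0\le h<k}M_h .
\]
It therefore suffices to prove \eqref{eq:main} with a single $M_h$ in place of
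$c^k$.

The set $A_h$ is independent of the beliefs on $X_k$. Conditioning on $A_h$
and applying the strong law, we see that the average of the noise $\xi_j^k$
over $A_h\cap[n]$ tends to zero almost surely. Under (U), this says that
$M_h\to\mu_k$. Under (B), it says that $|M_h-\nu_k|=f_h\beta_k+o(1)$, where
$f_h$ is the fraction of $A_h\cap[n]$ that lies in $\NN_1$. By the strong law
again, $A_h\cap[n]$ contains at least $(p-o(1))n_2$ biased agents. It contains
at most $n_1$ unbiased ones, so $\limsup_n f_h\le\rho$. This proves
\eqref{eq:main}.

Part (a) is immediate, and (b) follows from
$|c^k-\mu_k|\ge\beta_k-|c^k-\nu_k|$.
\end{proof}

\begin{remark}\label{rem:exact}
For $\tau=0$, the same proof gives the exact bias under (B). Only the averages
$M_h$ with $h\ge1$ occur, and by the strong law the biased fraction of each
sample is $pn_2/P_n+o(1)$. Hence
\[
c^k=\mu_k+(\nu_k-\mu_k)\frac{p\,n_2}{P_n}+o(1)\quad\text{almost surely}.
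\]
\end{remark}

\subsection{The order of the limits}\label{sec:uniform}

Failure of wisdom cannot in general hold almost surely for all large $n$ and
$k$ simultaneously. Suppose that each $Z_j^k-\mu_k$ has a distribution that
does not depend on $k$ and gives positive mass to $(-\epsilon,\epsilon)$. For
each fixed $n$, there are then almost surely infinitely many topics on which
everyone starts, and hence ends, within $\epsilon$ of truth. A statement that
is uniform in $k$ must therefore be about probabilities.

Call the noise \emph{uniformly integrable} if
\[
r(K):=\sup_{j,k}\E\bigl[|\xi_j^k|\,;\,|\xi_j^k|>K\bigr]\to0
\quad\text{as }K\to\infty.
\]
This is automatic under (U). Under (B), it holds if the variances are bounded,
or if the noise distributions do not depend on the topic. It prevents the bias
from being carried by events that become ever rarer as $k$ grows.

\begin{theorem}\label{thm:uniform}
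Assume (U) or (B), with uniformly integrable noise. If $\tau=0$, assume also
that $T(n)\ge e^{-o(P_n)}$. Then, for every $\zeta>0$,
\[
\inf_{k\ge2}\Pr\bigl[\text{there is a consensus and }
|c^k-\nu_k|\le(\rho+\zeta)\beta_k+\zeta\bigr]\to1
\quad\text{as }n\to\infty.
\]
Hence, with probability tending to one uniformly in $k\ge2$, all agents are
$\epsilon$-wise for $X_k$ under (U) if $\epsilon>0$, and none is under (B) if
$0<\epsilon<(1-\rho)\inf_k\beta_k$.
\end{theorem}

Under (B), the condition on $T$ reads $T(n)\ge e^{-o(n)}$. It is met, for
instance, by constant and by polynomially decreasing $T$.

\begin{proof}
Choose $\gamma\in(0,1)$ with $\rho/\gamma<\rho+\zeta$, and put $L=\gamma P_n$.
By Chernoff's bound, $|A_h\cap[n]|<L$ has probability at most
$q=\exp(-(1-\gamma)^2P_n/2)$. In particular, consensus fails with probability
at most $q$.

We first bound the largest influence $\kappa_k=\max_j s_j^k$. Let
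$e_k=\max(\kappa_k-1/L,0)$, so that $e_1=0$ and $e_k\le1$. Note that all
entries of $\uv(N)$ are at most $1/L$ when $|N|\ge L$. If $\tau=\infty$, then
Lemma~\ref{lem:key} and \eqref{eq:groups} give $e_k=0$ whenever $|N_1|\ge L$,
so $\E e_k\le q$. If $\tau=0$, put $\theta=dL/(1+dL)$. By \eqref{eq:s}, we
have $e_{k+1}\le(1-\theta)e_k$ whenever $|N_k|\ge L$. Thus
$\E e_{k+1}\le(1-\theta)\E e_k+q$, and by induction
$\E e_k\le q/\theta=q(1+1/(dL))$. In both cases, our assumptions yield
\[
\sup_k P_n\E e_k\to0 .
\]
It follows that $\sup_k\E\kappa_k\to0$. Under (B), we also have
$n_1\kappa_k\le\frac{n_1}{pn_2}(1/\gamma+P_ne_k)$, so Markov's inequality
gives $\sup_k\Pr[n_1\kappa_k>\rho+\zeta]\to0$.

Whenever there has been a reward, Lemma~\ref{lem:key} gives
\[
|c^k-\nu_k|\le n_1\kappa_k\beta_k+\Bigl|\sum_j s_j^k\xi_j^k\Bigr|,
\]
where the first term is absent under (U). It remains to bound the last term.
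Split each $\xi_j^k$ into its parts on $\{|\xi_j^k|\le K\}$ and
$\{|\xi_j^k|>K\}$, and center both. The first part has variance at most $K^2$,
and the second has mean absolute value at most $2r(K)$. The vector $\sv^k$ is
independent of the noise on $X_k$, and $\sum_j(s_j^k)^2\le\kappa_k$. Therefore
\[
\E\Bigl|\sum_j s_j^k\xi_j^k\Bigr|\le K\sqrt{\E\kappa_k}+2r(K).
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side tends to
zero uniformly in $k$. Markov's inequality gives the first assertion, and the
second follows by taking $\zeta$ small.
\end{proof}

\subsection{Social influence in the long run}\label{sec:weights}

Both theorems are now proved. For comparison with \cite{Eger}, we add what
Lemma~\ref{lem:key} says about the weights in a society of fixed size. Part
(a) below recovers Proposition~6.8 there. We read $\theta_k$ and
$\theta_k\uv(N_k)$ as zero when $N_k=\emptyset$.

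\begin{proposition}\label{prop:weights}
Fix $n$, assume that $p_j>0$ for all $j\in[n]$, and let $k\to\infty$.
\begin{itemize}
\item[(a)] If $\tau=\infty$, then $\sv^k\to\uv([n])$ almost surely.
\item[(b)] If $\tau=0$ and $m_k=|N_k|$, then
$\E\sv^k\to\E[\theta_1\uv(N_1)]/\E\theta_1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Almost surely, $[n]\subseteq A_k$ for infinitely many $k$, and then
$N_k=[n]$. After the first reward, every $N_k$ is $\emptyset$ or $[n]$. In the
latter case, \eqref{eq:s} multiplies $\sv^k-\uv([n])$ by
$1-\omega_k\le1/(1+dn)$.

(b) The vector $\vv^k=(1-a_k)\sv^k$ satisfies
$\vv^{k+1}=(1-\theta_k)\vv^k+\theta_k\uv(N_k)$. The sets $N_k$ are independent
and identically distributed, and $\theta_k$ is a function of $N_k$. Hence
$\E\vv^{k+1}=(1-\E\theta_1)\E\vv^k+\E[\theta_1\uv(N_1)]$, so $\E\vv^k$ has the
stated limit. Finally, $\E a_k=(1-\E\theta_1)^{k-1}\to0$.
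\end{proof}

In both examples below, $\tau=0$, $m_k=|N_k|$, $\delta=1$, and $\mu_k=0$.
Unbiased agents always start at $0$. Biased agents draw from the normal
distribution with mean $1$ and variance $1$, and $\eta$ is chosen so that
$p=1/2$.

\begin{example}\label{ex:weights}
Proposition~6.7 of \cite{Eger} gives $p_j/P_n$ as the long-run influence of
agent $j$. Take one agent of each kind and $T\equiv1$. That formula predicts
$\E c^k\to1/3$. However, $\theta_1$ equals $1/2$ or $2/3$ with equal
probability, and Proposition~\ref{prop:weights}(b) gives
\[
\E c^k\to
\frac{\frac12\cdot\frac23\cdot\frac12}
     {\frac12\cdot\frac12+\frac12\cdot\frac23}=\frac27 .
\]
\end{example}

\begin{remark}
The formula $p_j/P_n$ is exact for a different bookkeeping, which underlies
Section~4 of \cite{Eger}. There the increments accumulate in an unnormalized
matrix, whose rows are normalized only for use in \eqref{eq:degroot}. For
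finite increments, this is \eqref{eq:adjust} with
$\theta_k=d_k|N_k|/(1+\sum_{h\le k}d_h|N_h|)$. Lemma~\ref{lem:key} and
Theorem~\ref{thm:main} use only $0<\theta_k\le1$, so they remain valid. If
$\tau=0$, $T$ is constant and $P_n>0$, then $s_j^k$ is agent $j$'s share of
all rewards so far, which tends to $p_j/P_n$ almost surely by the strong law.
For the renormalized rule, Remark~\ref{rem:exact} shows that the formula gives
the correct consensus under (B) in the limit $n\to\infty$.
\end{remark}

\begin{example}\label{ex:order}
The condition on $T$ cannot be deleted from Theorem~\ref{thm:uniform}. Let
$T(m)=e^{-m^3}$ and $n_2=Rn_1$, for any fixed integer $R>2$, so that
$\rho=2/R<1$. A biased agent is rewarded only when $|N_1|\ge n_1+1$. Hence the
entries of $\E[\theta_1\uv(N_1)]$ belonging to $\NN_2$ sum to at most
$n_2T(n_1+1)$. With probability $2^{-n_2}$ only the unbiased agents are
rewarded, so $\E\theta_1\ge2^{-n_2-1}n_1T(n_1)$. By
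Proposition~\ref{prop:weights}(b),
\[
\lim_{k\to\infty}\E\sum_{j\in\NN_2\cap[n]}s_j^k
\ \le\ 2R\,2^{Rn_1}e^{-3n_1^2}\ \to\ 0\qquad\text{as }n_1\to\infty.
\]
Therefore $\lim_n\limsup_k\E|c^k|=0$. Taking $k$ first, society becomes wise,
however large $R$ is. Taking $n$ first, Theorem~\ref{thm:main} puts the
consensus within $2/R$ of the biased mean $1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

When agents start from self-trust and all reward the same people by the same
amount, the consensus is a mixture of averages over past winners. With
independent beliefs, these averages remove noise but retain bias. This gives
wisdom under (U), and its failure under (B) when the biased group is large
enough, without any knowledge of the long-run network.

For $\tau=0$ and increments that violate the condition of
Theorem~\ref{thm:uniform}, we have proved these conclusions only with the
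population limit taken first. Example~\ref{ex:order} shows that the other
order can give the opposite answer. We have not treated the case $T(n)=0$ or
the variants with opposition, conformity, and homophily in \cite{Eger}. In
those variants, the updating operator need not have the form \eqref{eq:form}.

\end{document}
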